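# The Sample-Complexity of General Reinforcement Learning Among Other Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether sample-complexity bounds for general reinforcement learning survive when the environment contains other learners who need the same guarantee. We show that $n$ players with private observations, in one of $N$ arbitrary games, can be in $\epsilon$-Nash equilibrium at all but $O\big(nN\epsilon^{-2}(1-\gamma)^{-3}\log(n/\delta)\big)$ time-steps with probability $1-\delta$. This is optimal up to an absolute constant. Given a public random signal, such strategies can be computed by looking $O(\log t)$ steps ahead at time $t$, and logarithmic lookahead is necessary. No finite bound holds in general if the class is only compact, or if the players are given different classes.

**Contents.** 1 Introduction · 2 Notation · 3 Finite Case · 4 Lookahead · 5 Compact Case · 6 Private Classes · 7 Lower Bound · 8 Conclusions · References · A Technical Results · B Table of Notation

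## 1 Introduction

A reinforcement learner has sample-complexity $\Lambda$ if, with high probability, there are at most $\Lambda$ time-steps at which its policy is more than $\epsilon$ from optimal. Lattimore, Hutter and Sunehag (2013) showed that their algorithm MERL has sample-complexity $\tilde O(N\epsilon^{-2}(1-\gamma)^{-3})$ whenever the true environment is one of $N$ given models, where $\gamma$ is the discount factor. This bound depends on nothing about the class except its size. A model may be arbitrarily complicated, so it may contain a second learner. Can both learners have the guarantee at the same time?

Suppose $n$ players know that they are playing one of $N$ arbitrary games. There is a single infinite run, and each player sees only its own actions, observations and rewards. We cannot simply give each player a copy of MERL. The first player's models are the $N$ games combined with the learning policies of the others, and those policies are built from models that contain the first player's policy. For deterministic policies this circle has no solution, even in matching pennies.

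We show that private randomisation closes the circle at no cost. Any single-agent bound that is attainable for every fixed, known choice of opponents is attainable by all players at once (Theorem 2). It follows that the minimax number of time-steps at which play is not in $\epsilon$-Nash equilibrium is

$$\Theta\left(\frac{nN}{\epsilon^2(1-\gamma)^3}\log\frac n\delta\right)$$

(Theorems 1 and 10). The game need not offer any way to communicate.

Three things do change when there are several learners.

1. Looking ahead by an effective horizon is no longer enough. Lookahead of order $\log t$ is necessary, and with a public random signal it is sufficient (Theorems 6 and 7).
2. Compactness of the class no longer implies a finite bound (Theorem 8).
3. The class must be shared. If each player has its own class containing the true game, there is no finite bound, even for classes of size two (Theorem 9).

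**Related work.** Kalai and Lehrer (1993) proved convergence to equilibrium for Bayesian players who know their own payoffs, observe all actions, and have priors containing a "grain of truth". Entropy arguments bound the number of poor forecasts of such players (Gossner, 2011). In an unknown game, however, good forecasts along the path of play do not imply a best response.

The closest work is by Leike, Taylor and Fallenstein (2016) and Wyeth et al. (2025), whose model of games we use. They show that Thompson sampling agents with a common reflective oracle converge in probability to $\epsilon$-Nash equilibrium in every computable game. Meulemans et al. (2025) develop the approach for embedded agents. That convergence theorem covers an infinite class, but it gives no rate and allows infinitely many errors. Reflective oracles also come from a fixed-point theorem (Fallenstein, Taylor and Christiano, 2015). Here the fixed-point theorem is applied to the set of policies that satisfy a guarantee.

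Foster and Young (2003) control the long-run fraction of non-equilibrium steps in repeated games. Finite-sample results for partially observed games typically use resets and a central learner (Liu, Szepesvári and Jin, 2022; Foster et al., 2023; Altabaa and Yang, 2024), or special structure (Jordan and Kamgarpour, 2026). We know of no earlier finite bound on the number of errors of decentralised learners in general games.

For one agent, Lattimore and Hutter (2014) give a Bayesian alternative to MERL. To get a tight multi-agent bound we prove our own single-agent lemma. It combines optimism over models (Jaksch, Ortner and Auer, 2010; Sunehag and Hutter, 2015) with a Hellinger supermartingale of the kind used in sequence prediction (Hutter and Muchnik, 2007).

## 2 Notation

**General.** Logarithms are natural unless a base is shown, and $[\![\cdot]\!]$ is the indicator function. For a compact metric space $X$, $\mathcal P(X)$ is the compact space of probability measures on $X$ with the weak topology. Ville's inequality says that a non-negative supermartingale with initial mean $m$ ever reaches $x$ with probability at most $m/x$.

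**Environments and policies.** Actions $a$ and percepts $e$ come from finite sets. A percept consists of an observation and a reward $r(e)\in[0,1]$. A history $h$ is a finite sequence of action/percept pairs, and $h_t$ is the history after $t$ steps.

An environment $\nu$ is a family of distributions $\nu(e|h,a)$. We write $\nu(h)$ for the product of these probabilities along $h$, and say that environments converge if every $\nu(h)$ converges. A policy $\pi$ is a deterministic map from histories to actions. Policies form a compact metrisable space in the product topology.

A policy and an environment induce a measure $P_{\nu,\pi}$. For $\gamma\in(0,1)$, let $V^\pi_\nu(h_t)$ be the expectation of $\sum_{s\ge0}\gamma^s r_{t+1+s}$ when $\pi$ is followed from $h_t$, and let $V^*_\nu:=\max_\pi V^\pi_\nu$. The *gap* at time $t\ge0$ is

$$\Delta_t:=V^*_\nu(h_t)-V^\pi_\nu(h_t).$$

**Games and strategies.** A game $\sigma$ is an environment whose actions and percepts are $n$-tuples. Player $i$ sees only the component $h^i$ of the joint history $\mathbf h$. Let $\Pi_i$ be its set of policies. A strategy is a measure $\rho_i\in\mathcal P(\Pi_i)$, and a profile is a tuple $\rho=(\rho_1,\dots,\rho_n)$. Before play begins, the players privately and independently draw policies $\pi_i\sim\rho_i$.

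Player $i$ then faces the *induced environment*

$$\sigma^\rho_i(h):=\sum_{\mathbf h:\,h^i=h}\sigma(\mathbf h)\prod_{j\ne i}\rho_j\{\pi_j:\pi_j\text{ chooses the actions in }h^j\}.$$

Conditional on $\pi_i$, its history has law $P_{\sigma^\rho_i,\pi_i}$. The sets in braces are both open and closed, so $\sigma_i^\rho$ is continuous in $\rho$.

**Sample-complexity.** Let $\Delta^i_t$ be the gap of the drawn policy $\pi_i$ in $\sigma^\rho_i$. It compares the player with one who has the same private history and knows the true game and the other strategies. Player $i$ *errs* at time $t$ if $\Delta^i_t>\epsilon$. Play is in *$\epsilon$-Nash equilibrium* at time $t$ if nobody errs, and $L^\epsilon$ is the number of time-steps at which somebody does.

A *guarantee* is a triple $(f,B,\delta)$ with $f\ge0$ lower semicontinuous. A policy $\pi$ *meets* it in $\nu$ if

$$P_{\nu,\pi}\Big\{\sum_{t\ge0}f(\Delta_t)>B\Big\}\le\delta .$$

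The choice $f(x)=[\![x>\epsilon]\!]$ gives the usual notion of sample-complexity. The choice $f(x)=x^2$ bounds the number of errors by $B/\epsilon^2$ for every $\epsilon$ at once.

## 3 Finite Case

The construction has two parts. The first is an algorithm for one player whose opponents are fixed. The second makes the players consistent with each other.

**Optimism.** Given environments $\nu_1,\dots,\nu_N$, define their mixture by $\xi(h):=\frac1N\sum_k\nu_k(h)$ and put $\nu_0:=\xi$. Conditional probabilities given a null history are arbitrary. The algorithm keeps a set $S\subseteq\{0,\dots,N\}$ of surviving models. It plans as if it could choose, at every step, which of them generates the next percept.

For use in Section 4 we allow a set of histories called *cuts*, beyond which planning stops. Let $c(h)=0$ if $h$ is a cut and $c(h)=1$ otherwise. The optimistic value $U_S\in[0,1]$ is the unique bounded solution of

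$$U_S(h)=\max_{a,\;k\in S}\sum_e\nu_k(e|h,a)\big[(1-\gamma)r(e)+\gamma\, c(hae)\,U_S(hae)\big].\tag{1}$$

For the true environment $\mu=\nu_{k^*}$ let $v^*:=U_{\{k^*\}}$, and define $v^\pi$ by the same recursion with $k=k^*$ and $a=\pi(h)$. If there are no cuts, then $v^*-v^\pi=(1-\gamma)(V^*_\mu-V^\pi_\mu)$.

**Sponsors.** The model chosen in (1) is the *sponsor* of the step. Each model is tested against $\xi$, but only on the steps that it sponsors.

> **Algorithm 1**
> 1. **Inputs:** $\delta_1\in(0,1/2]$ and $\nu_1,\dots,\nu_N$.
> 2. Set $S:=\{0,\dots,N\}$, set $W_k:=1$ for all $k$, and let $h$ be empty.
> 3. Choose any pair $(a,k)$ attaining the maximum in (1).
> 4. Take action $a$ and receive $e$.
> 5. Multiply $W_k$ by $\xi(e|h,a)/\nu_k(e|h,a)$, which may be infinite.
> 6. If $W_k>1/\delta_1$, remove $k$ from $S$. If $W_k=1/\delta_1$, either remove it or keep it.
> 7. Set $h:=hae$ and go to line 3.

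Model $0$ is never removed, since $W_0=1$. If $\xi(h)=0$ the algorithm acts arbitrarily. A *run* is a policy obtained by resolving the ties in lines 3 and 6 as a function of the history.

**Closing the circle.** The policies that meet a guarantee vary discontinuously with the opponents. However, the property of meeting it is preserved under limits. This is enough to find a profile in which every player draws only policies that meet the guarantee against that same profile.

**Analysis.** The main results are as follows.

**Theorem 1.** *Let $\mathcal M$ be a class of $N$ games and $\delta\in(0,1)$. There is a profile such that, in every game of $\mathcal M$ and for every player $i$,*

$$\mathrm P\Big\{\sum_{t\ge0}(\Delta^i_t)^2>\frac{32N}{(1-\gamma)^3}\log\frac2\delta\Big\}\le\delta .$$

*There is also a profile such that, in every game of $\mathcal M$, with probability at least $1-\delta$,*

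$$L^\epsilon\le\frac{32\,nN}{\epsilon^2(1-\gamma)^3}\log\frac{2n}\delta\qquad\text{for all }\epsilon>0 .$$

**Theorem 2.** *Let $\mathcal M$ be any class of games, and fix a guarantee for each player. Suppose that for every profile $\rho$ and player $i$, some policy meets the guarantee of $i$ in all the environments $\{\sigma^\rho_i:\sigma\in\mathcal M\}$. Then there is a profile $\rho$ such that, for every $i$, $\rho_i$-almost every policy does so.*

The theorems rest on three lemmas.

**Lemma 3.** *For any set of cuts, any run $\pi$ of Algorithm 1 and any $\mu\in\{\nu_1,\dots,\nu_N\}$, with $P_{\mu,\pi}$-probability at least $1-2\delta_1$,*

$$\sum_{t\ge0}\big(v^*(h_t)-v^\pi(h_t)\big)^2\le\frac{32N}{1-\gamma}\log\frac1{\delta_1}.$$

**Lemma 4.** *The set of pairs $(\pi,\nu)$ such that $\pi$ meets a given guarantee in $\nu$ is closed.*

**Lemma 5.** *Let $X_1,\dots,X_n$ be non-empty compact metric spaces. For each $\rho\in\prod_j\mathcal P(X_j)$ let $F_i(\rho)\subseteq X_i$ be non-empty, and suppose each $F_i$ has closed graph. Then some $\rho$ satisfies $\rho_i(F_i(\rho))=1$ for all $i$.*

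**Proof of Theorem 2.** Let $F_i(\rho)$ be the set of policies meeting the guarantee of $i$ in $\sigma^\rho_i$ for every $\sigma\in\mathcal M$. It is non-empty by assumption. By Lemma 4 and the continuity of $\rho\mapsto\sigma^\rho_i$, its graph is an intersection of closed sets. Apply Lemma 5 with $X_i=\Pi_i$. ∎

**Proof of Theorem 1.** Every profile induces at most $N$ environments for each player. Lemma 3, with no cuts and $\delta_1=\delta/2$, verifies the assumption of Theorem 2 with $f(x)=x^2$ and $B=32N(1-\gamma)^{-3}\log(2/\delta)$. Averaging over the draw of $\pi_i$ gives the first claim. For the second, replace $\delta$ by $\delta/n$ and take a union bound. ∎

The idea behind Lemma 3 is to read a normalised value as the bias of a coin. If the optimistic and true values differ, then the future percepts must distinguish the sponsors from the truth. Each sponsor can be wrong only so much before it is removed.

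**Proof of Lemma 3.** Define

$$\phi(x,y):=\tfrac12\Big(1+\sqrt{xy}+\sqrt{(1-x)(1-y)}\Big).$$

Its properties are collected in Lemma 11 in the Appendix. Let $S_t$ be the set of survivors at $h_t$ and put

$$u_t:=U_{S_t}(h_t),\qquad v_t:=v^\pi(h_t),\qquad g_t:=u_t-v_t,\qquad\phi_t:=\phi(u_t,v_t)\in[\tfrac12,1].$$

Let $(a,k)$ be chosen at $h_t$ and let $e$ be the next percept. Write $p_t$, $q_t$ and $\xi_t$ for the probabilities of $e$ under $\nu_k$, $\mu$ and $\xi$. Set

$$x_t:=(1-\gamma)r(e)+\gamma c(h_{t+1})U_{S_t}(h_{t+1}),\qquad y_t:=(1-\gamma)r(e)+\gamma c(h_{t+1})v_{t+1}.$$

The mean of $x_t$ under $\nu_k$ is $u_t$, and the mean of $y_t$ under $\mu$ is $v_t$. By Cauchy–Schwarz and Lemma 11(iii), the variable

$$Z_t:=\frac12\sqrt{\frac{\xi_t}{q_t}}+\frac12\sqrt{\frac{p_t}{q_t}}\;\frac{\phi(x_t,y_t)}{\phi_t}$$

satisfies $\mathbf E[Z_t|h_t]\le1$. So $\prod_{t<T}Z_t$ is a supermartingale, and so is $W_{k^*}$. By Ville's inequality, with probability at least $1-2\delta_1$ neither ever reaches $1/\delta_1$. Assume this event. Then $k^*$ is never removed, so $u_t\ge v^*(h_t)\ge v_t$ and it suffices to bound $\sum_t g_t^2$.

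Let $I_t:=\frac12\log(\xi_t/q_t)$ and $J_t:=\frac14\log(\xi_t/p_t)$. If the sponsor survives the step, then $S_{t+1}=S_t$ and

$$\begin{aligned}
\log Z_t&\overset{(a)}\ge I_t-J_t+\tfrac12\log\frac{\phi(x_t,y_t)}{\phi_t}\\
&\overset{(b)}\ge I_t-J_t+\tfrac12\log\frac{\phi_{t+1}+(1-\gamma)(1-\phi_{t+1})}{\phi_t}\\
&\overset{(c)}\ge I_t-J_t+\tfrac12\log\frac{\phi_{t+1}}{\phi_t}+\frac{1-\gamma}8g_{t+1}^2 .
\end{aligned}\tag{2}$$

Here (a) is the inequality of arithmetic and geometric means. For (b), concavity and $\phi(z,z)=1$ give $\phi(x_t,y_t)\ge1-\gamma+\gamma\phi_{t+1}$. This also holds at a cut, where $x_t=y_t$. For (c) we used Lemma 11(ii) and the fact that the logarithm has slope at least one on $(0,1]$.

If the sponsor is removed, we keep only the first term of $Z_t$. Since $\phi_{t+1}/\phi_t\le2$ and $g_{t+1}^2\le1$,

$$\log Z_t\ge I_t-\log2\ge I_t-2\log 2+\tfrac12\log\frac{\phi_{t+1}}{\phi_t}+\frac{1-\gamma}8g_{t+1}^2 .\tag{3}$$

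Now sum (2) and (3) over $t<T$, writing $\lambda:=\log(1/\delta_1)\ge\log2$.

1. The left-hand sides sum to at most $\lambda$.
2. The $I_t$ sum to $\frac12\log(\xi(h_T)/\mu(h_T))\ge-\frac12\log N$.
3. Over the steps that $k$ sponsors and survives, the $J_t$ sum to $\frac14\log W_k$, evaluated after the last such step. This is at most $\lambda/4$, and is zero for $k=0$.
4. There are at most $N$ removals.
5. The terms in $\phi$ telescope to at least $-\frac12\log2$.

Adding the term for $g_0^2\le1$, we obtain

$$\frac{1-\gamma}8\sum_{t=0}^Tg_t^2\le\lambda+\tfrac12\log(2N)+\frac{N\lambda}4+2N\log2+\frac18\le4N\lambda .$$

Let $T\to\infty$. ∎

**Proof of Lemma 4.** Suppose $(\pi,\nu)$ violates the guarantee. By monotone convergence there are a time $T$ and a finite set of histories of length $T$, each of positive probability and each satisfying $\sum_{t\le T}f(\Delta_t)>B$, whose total probability exceeds $\delta$.

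For fixed $h$, the quantity $\nu(h)V^\pi_\nu(h)$ is a uniformly convergent series of continuous functions of $(\pi,\nu)$. Its maximum over the compact set of policies is continuous in $\nu$. Hence the gap at $h$ is continuous wherever $\nu(h)>0$.

The probability of each history is also continuous, and $f$ is lower semicontinuous. So the same histories witness a violation throughout a neighbourhood of $(\pi,\nu)$. ∎

**Proof of Lemma 5.** We use the theorem of Fan (1952) and Glicksberg (1952): a correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has closed graph and non-empty convex values.

Apply it to $\rho\mapsto\{\tau:\tau_i(F_i(\rho))=1\text{ for all }i\}$. The values are non-empty and convex. Suppose $(\rho^m,\tau^m)\to(\rho,\tau)$ within the graph. The product of the point mass at $\rho^m$ with $\tau^m_i$ gives full measure to the graph of $F_i$, which is closed. By the portmanteau theorem so does its limit, which means that $\tau_i(F_i(\rho))=1$. ∎

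**Averaged gaps.** Leike, Taylor and Fallenstein (2016) average over a player's own randomness, so their gap is $\mathbf E[\Delta^i_t|h^i_t]$. Theorem 1 controls this too. For $\epsilon(1-\gamma)\le1$, apply it with $\delta':=\delta\epsilon(1-\gamma)/2$ and let $F$ be the failure event of player $i$. By Ville's inequality, outside an event of probability $\delta$,

$$\mathbf E[\Delta^i_t|h^i_t]\le\mathbf E\big[\Delta^i_t[\![F^c]\!]\,\big|\,h^i_t\big]+\epsilon/2\qquad\text{for all }t.$$

By Jensen's inequality, the expected number of times at which the first term on the right exceeds $\epsilon/2$ is at most $128N\epsilon^{-2}(1-\gamma)^{-3}\log(2/\delta')$.

## 4 Lookahead

The profile in Theorem 1 may depend on the entire infinite future of the games. A single agent who knows its environment can ignore everything beyond an effective horizon. Players cannot, because each must anticipate the others, who are looking further ahead still.

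Solving finite blocks of the game one after another can cause errors near the end of every block. These disappear if blocks end by surprise. A *bell* with rate $\eta$ is a public signal that rings after each step with probability $\eta$, independently of everything else, and has no effect on the game. It is part of every player's history, so deviating policies may use it too. Ending phases on a public signal is a familiar device in repeated games (Ellison, 1994).

A rule mapping classes to profiles has *lookahead* $\ell$ if, for every $t$, the strategies restricted to the first $t$ steps depend only on the first $t+\ell(t)$ steps of the games.

**Theorem 6.** *Let $\epsilon,\delta,\gamma$ be rational with $\epsilon(1-\gamma)\le1$ and $\delta\le1/2$. Suppose the $N$ games have rational rewards and probabilities, supplied by an oracle, and there is a bell with rate $\eta:=\epsilon(1-\gamma)^2/4$. Then there is an algorithm, run separately by each player, with lookahead $O\big(\eta^{-1}\log\frac{t+1}\delta\big)$ and the following property. In every game of the class, each player errs at most*

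$$\frac{2^9N}{\epsilon^2(1-\gamma)^3}\log\frac8\delta$$

*times with probability at least $1-\delta$.*

**Theorem 7.** *Let $n=2$, $N=1$, $\gamma=1/4$ and $\epsilon=1/100$. For every rule with lookahead $\ell(t)\le\frac12\log t$ for all large $t$, with or without a bell, there is a game in which $L^\epsilon=\infty$ almost surely.*

**Proof of Theorem 6.** Put $\bar\epsilon:=\epsilon(1-\gamma)$, $\delta_1:=\delta/8$ and $\theta:=\delta_1\bar\epsilon/8$. Let $d$ and $m(s)$ be the least integers with

$$\gamma^d\le\bar\epsilon/4,\qquad(1-\eta)^{m(s)}\le\frac{\delta_1}{2(s+1)^2}.$$

Time $0$ is a cut. After a cut at time $s$, the next cut is at the next ring or at the deadline $s+m(s)+d$, whichever is earlier. A *block* is the period between two cuts. It is labelled by the bell sequence up to its start, which every player knows.

Let $\zeta$ be the environment with uniformly random percepts and the same bell. Player $i$ will follow a run of Algorithm 1, with these cuts, on the mixtures

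$$\nu_k(h):=(1-\theta)\,(\sigma_k)^\rho_i(h)+\theta\,\zeta(h)>0 .$$

**Constructing the profile.** At each step Algorithm 1 makes a *choice*: whether to remove the previous sponsor, and then a pair $(a,k)$. A *record* is a finite sequence of choices and percepts in which model $0$ is not removed. A *plan* for a block assigns a choice to every record ending in that block. There are finitely many plans. A plan is *legal* if Algorithm 1 permits each of its choices. Each player draws one plan per block, independently, and we may regard all draws as made at time zero.

Suppose the distributions over plans have been fixed for the blocks preceding a given block. Let $\tau$ be the tuple of distributions for this block. Within the block, each $\nu_k(e|h,a)$ is a ratio of positive polynomials in $\tau$. Because of the cuts, $U_S$ does not depend on later blocks. So at every record $W_k$ and $U_S$ are continuous semi-algebraic functions of $\tau$.

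Legality is a finite system of non-strict inequalities between such functions, and every player has a legal plan for every $\tau$. By Lemma 5, some $\tau$ is supported on plans that are legal for $\tau$ itself.

The set of these $\tau$ is semi-algebraic, with algebraic coefficients by induction on the blocks. Quantifier elimination (Tarski, 1951) therefore finds an algebraic point in it. All players run the same deterministic search and find the same point. It reads the games only up to time $s+m(s)+d$, which gives the stated lookahead.

**Counting the errors.** Fix a player and its plans, which together form a run $\pi$. Let $\mu_0$ be its true induced environment and $\mu:=(1-\theta)\mu_0+\theta\zeta$. With $P_{\mu,\pi}$-probability at least $1-4\delta_1$, all of the following hold.

1. The bound of Lemma 3 is satisfied.
2. The posterior weight $\theta\zeta(h_t)/\mu(h_t)$ never exceeds $\bar\epsilon/8$. This follows from Ville's inequality, since it is a martingale with mean $\theta$.
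3. For every $s\ge0$ the bell rings in $(s,s+m(s)]$. This follows from a union bound.

Since $P_{\mu_0,\pi}\le2P_{\mu,\pi}$, they hold in the true game with probability at least $1-\delta$.

By item 3, the current deadline is always at least $d$ steps away. Under any policy, the expected normalised return after the next cut is then at most $\gamma^d+\sum_{j\ge1}\eta\gamma^j\le\bar\epsilon/2$. By item 2, the normalised values of any policy in $\mu_0$ and $\mu$ differ by at most $\bar\epsilon/8$. Therefore

$$(1-\gamma)\Delta^i_t\le v^*(h_t)-v^\pi(h_t)+\tfrac34\bar\epsilon .$$

Each error contributes more than $\bar\epsilon^2/16$ to the sum in Lemma 3, and the bound follows. ∎

The lower bound passes an incentive backwards along a chain of moves, in the manner of Rubinstein's (1989) electronic mail game.

**Proof of Theorem 7.** The game is indexed by bits $b_1,b_2,\dots$. Round $j$ lasts $m+2$ steps, where $m=m_j:=1+\lceil\log_4j\rceil$. In its first $m$ steps the players alternately make binary moves $x_1,\dots,x_m$. All other actions are ignored.

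At step $s+2$ of the round, the player who chose $x_s$ is paid $[\![x_s=x_{s+1}]\!]$ if $s<m$, and $[\![x_m\ne b_j]\!]$ if $s=m$. All other rewards are zero. Apart from the bell, the only observation is $x_1$, announced at the last step.

Two facts follow from this timing. The move $x_{s+1}$ is chosen before anything depending on $x_s$ is revealed to its chooser. Also, at the end of a round both players know all its moves. Let $\mathcal G_j$ be generated by the moves and bells before round $j$.

For $s<m$, let $p_s$ be the probability that $x_{s+1}=b_j$ given the history of the player about to choose $x_s$. Put $p_m:=0$. If $x_s=b_j$ and $p_s<1/4$, then changing this move gains at least

$$\gamma^2(1-2p_s)-\frac{\gamma^3}{1-\gamma}>\frac1{32}-\frac1{48}>\epsilon ,$$

so the player errs. Let $B_j$ be the event that this happens for some $s$ in round $j$. Since $p_s$ does not depend on ignored actions, $B_j\in\mathcal G_{j+1}$.

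Write $\beta_j:=\mathrm P\{B_j|\mathcal G_j\}$ and $q_s:=\mathrm P\{x_s=b_j|\mathcal G_j\}$. Then $q_m\le\beta_j$, and for $s<m$,

$$q_{s+1}=\mathbf E[p_s|\mathcal G_j]\ge\tfrac14\mathrm P\{p_s\ge\tfrac14|\mathcal G_j\}\ge\tfrac14(q_s-\beta_j).$$

Backward induction gives $\beta_j\ge4^{-m_j}Q_j$, where $Q_j$ is the value of $q_1$ in round $j$.

Now draw the $b_j$ independently and uniformly. Round $j$ starts at a time $t_j\le j(m_j+2)$, so $\ell(t_j)<m_j$ for large $j$. For these $j$, the law of play up to and including $x_1$ depends only on $b_1,\dots,b_{j-1}$. Hence

$$\mathbf E[Q_j\mid\mathcal G_j,b_1,\dots,b_{j-1}]=\tfrac12 .$$

Apart from finitely many terms, $\sum_j4^{-m_j}(Q_j-\frac12)$ is an $L^2$-bounded martingale, so it converges. Since $\sum_j4^{-m_j}=\infty$, we have $\sum_j4^{-m_j}Q_j=\infty$ almost surely.

By Fubini's theorem this holds almost surely in some fixed game, where therefore $\sum_j\beta_j=\infty$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $B_j$ occur. ∎

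## 5 Compact Case

Lattimore, Hutter and Sunehag (2013) extend their bound to classes that are compact with respect to the largest difference in value. For games, the corresponding distance is the supremum of the difference in value over all players, joint histories and joint policies. Compactness for this distance does not pass to the induced environments, because a player can accumulate weak evidence about what another player has seen.

**Theorem 8.** *There is a compact class of two-player games such that, for every profile and every $\epsilon<3/4$, some game in the class has $L^\epsilon=\infty$ almost surely.*

**Proof.** The games are indexed by $\omega\in\{0,1\}^\infty$. In round $j$, player 2 observes a fair bit $z_j$. Player 1 then observes $m_j$ bits, each independently equal to $z_j\oplus\omega_j$ with probability $\frac12+2^{-j-1}$. Finally player 1 guesses $z_j$ and is paid one if correct. There are no other rewards.

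If two indices agree in their first $j$ places, then the one-step distributions of the two games are everywhere within $2^{-j}$ in total variation. By coupling, their values differ by at most $2^{-j}/(1-\gamma)^2$. So the class is a continuous image of $\{0,1\}^\infty$ and is compact.

Choose $m_j$ so large that, in each fixed game, player 1's posterior puts weight at least $7/8$ on the true $z_j$ except with probability $2^{-j}$. Almost surely this holds for all large $j$, and then a wrong guess has gap at least $3/4$.

Now draw $\omega$ uniformly. Everything player 1 has seen before its $j$th guess is independent of $z_j$, so almost surely infinitely many guesses are wrong. Fubini's theorem gives the required game. ∎

## 6 Private Classes

A single agent may use any finite class that contains the truth. We might hope that each player could likewise choose its own. The obstacle is that a player's false models determine when it explores, and its exploration changes the environment of the others.

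**Theorem 9.** *Let $\epsilon<1/4$, $\delta\le1/10$ and $\Lambda\in\mathbb N$. Suppose each player's strategy is a function of its own class alone. Then there are two classes of at most two games each, and a two-player game belonging to both, in which some player errs more than $\Lambda$ times with probability greater than $\delta$.*

**Proof.** Suppose not, and let $m:=\Lambda+1$. Each round has two halves of $m$ steps. The players see only their own rewards. Each has a safe action paying $1/2$ and a risky action. A round is *open* if player 2 takes the risky action in its first half.

In the game $\sigma_0$, the risky action pays zero, except that it pays one to player 1 throughout the second half of an open round. The game $\sigma_j$ is the same, except that it also pays one to player 2 throughout the first half of round $j$.

Give player 2 the class $\{\sigma_0,\sigma_j\}$. In $\sigma_j$, failing to open round $j$ costs it $m$ errors, so it opens that round with probability at least $1-\delta$. Until it does so its percepts are the same in both games and unaffected by player 1. So it also opens round $j$ with probability at least $1-\delta$ in $\sigma_0$.

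Now let $\sigma_0$ be the true game and give player 1 the class $\{\sigma_0\}$. Its strategy $\rho_1$ does not depend on $j$. Say that it *probes* a round if it takes the risky action in the second half. Let $q_l$ be the probability that round $l$ is open, given its history at the midpoint. This probability is unchanged until it probes. Put $q:=(1-\gamma)/4$.

1. With probability at least $1-2\delta$, both players err at most $\Lambda$ times. Then at most $\Lambda$ rounds are open.
2. By Markov's inequality, $q_j\ge3/4$ with probability at least $1-4\delta$. In that case, failing to probe round $j$ costs player 1 at least $m$ errors.
3. Probing a round with $q_l<q$ is an error. Playing safe instead, and continuing as if the risky action had paid zero, gains at least $\frac12-q_l/(1-\gamma)>\frac14$.
4. Each other probed round is open with conditional probability at least $q$. The expected number of these, up to the $m$th open one, is at most $m/q$. With probability at least $3/4$ it is at most $4m/q$.

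So with probability at least $3/4-6\delta\ge3/20$, player 1 probes round $j$ and probes at most $K:=\Lambda+\lceil4m/q\rceil$ rounds in total.

For a fixed policy $\pi_1$, the history of player 1 is determined by the binary outcomes of its probes. Its first $K$ probed rounds therefore lie in a set $R(\pi_1)$ of size less than $2^K$. We have shown that $\rho_1\{\pi_1:j\in R(\pi_1)\}\ge3/20$ for every $j$. Summing over $j$ gives a contradiction. ∎

## 7 Lower Bound

The second bound of Theorem 1 is tight in every parameter, including the factor $\log n$. We give each player a private copy of the bandit problem of Mannor and Tsitsiklis (2004), stretched over the horizon as in Lattimore, Hutter and Sunehag (2013). Since the players fail independently, a typical player must work at confidence of order $\delta/n$.

**Theorem 10.** *Let $N\ge2$, $\gamma\ge1/2$, $\epsilon(1-\gamma)\le1/64$ and $\delta\le1/32$. There is a class of $N$ games for $n$ players such that, if a profile has $\mathrm P\{L^\epsilon>\Lambda\}\le\delta$ in every game of the class, then*

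$$\Lambda\ge\frac{n(N-1)}{2^{15}\epsilon^2(1-\gamma)^3}\log\frac n{16\delta}.$$

**Proof.** Let $\alpha:=8\epsilon(1-\gamma)\le1/8$ and $m:=\lceil1/(1-\gamma)\rceil$. Rounds last $2m$ steps and belong to the players in rotation. At step $m$ of a round, its owner pulls one of $N$ arms. A single Bernoulli outcome is drawn and paid to the owner at that step and each of the next $m-1$. There are no other rewards or observations.

In game 1, arm 1 has mean $\frac12+\alpha$ and the others have mean $\frac12$. Game $k\ge2$ differs only in that arm $k$ has mean $\frac12+2\alpha$. Write $P_k$ for the law of play in game $k$.

The owner's policy has already determined its arm at the start of the round. If that arm is suboptimal, then the gap before each of the first $m$ steps is at least

$$\gamma^{m-1}\,\frac{1-\gamma^m}{1-\gamma}\,\alpha>\frac{\alpha}{8(1-\gamma)}=\epsilon,$$

where we used $\gamma^{m-1}\ge1/4$ and $\gamma^m\le1/e$. So each suboptimal pull adds at least $m$ to $L^\epsilon$.

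We may assume $\Lambda>0$. Let $T_{ik}$ be the number of times player $i$ pulls arm $k$, and put $s:=12\Lambda/(mn(N-1))$. Consider the $n(N-1)$ pairs $(i,k)$ with $k\ge2$.

In game $k$, the events $\{T_{ik}<\infty\}$ are independent over $i$, and each implies $L^\epsilon=\infty$. Their probabilities therefore sum to at most $-\log(1-\delta)\le2\delta$. So at most half of the pairs have $P_k\{T_{ik}\le s\}>4\delta/n$.

In game 1, on the event $\{L^\epsilon\le\Lambda\}$, at most a twelfth of the pairs have $T_{ik}>s$. So at most a third of the pairs have $P_1\{L^\epsilon\le\Lambda,\ T_{ik}>s\}>1/4$.

It follows that some pair satisfies

$$P_1\{T_{ik}\le s\}\ge\tfrac12,\qquad P_k\{T_{ik}\le s\}\le4\delta/n .$$

Draw the outcomes of each arm in advance. The event $\{T_{ik}\le s\}$ is determined by $\pi_i$, the first $\lfloor s\rfloor$ outcomes of arm $k$, and the outcomes of the other arms. Writing $\mathrm{kl}$ for the Bernoulli relative entropy,

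$$16s\alpha^2\overset{(a)}\ge s\,\mathrm{kl}\big(\tfrac12,\tfrac12+2\alpha\big)\overset{(b)}\ge\mathrm{kl}\big(P_1\{T_{ik}\le s\},P_k\{T_{ik}\le s\}\big)\overset{(c)}\ge\tfrac12\log\frac n{16\delta}.$$

In (a) we used $\mathrm{kl}(\frac12,\frac12+2\alpha)=-\frac12\log(1-16\alpha^2)$. Step (b) is the data-processing inequality, and (c) follows from $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. Substituting the values of $s$, $\alpha$ and $m$ gives the result. ∎

## 8 Conclusions

**Summary.** For a shared finite class of games, other learners add nothing to a player's worst-case sample-complexity. The minimax number of non-equilibrium steps is of order $nN\epsilon^{-2}(1-\gamma)^{-3}\log(n/\delta)$. The differences from the single-agent case are that the class must be shared, compactness is not sufficient, and the lookahead must grow logarithmically with time.

**Running time.** Theorem 1 is an existence result. Theorem 6 gives an algorithm, but it enumerates plans and uses quantifier elimination, so it is far from efficient. Even for $N=1$ the problem includes finding an approximate Nash equilibrium of an arbitrary finite game.

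**Future work.** We have not determined whether the bell can be removed from Theorem 6, or how the optimal lookahead depends on $\epsilon$ and $\gamma$. The counter-example in Theorem 9 uses hidden actions, so private classes may still be possible when all play is public. Finally, our results do not control which equilibrium is reached.

## A Technical Results

**Lemma 11.** *On $[0,1]^2$ let $\phi(x,y):=\frac12\big(1+\sqrt{xy}+\sqrt{(1-x)(1-y)}\big)$.*

*(i) $\phi$ is concave, takes values in $[\frac12,1]$, and satisfies $\phi(x,x)=1$.*

*(ii) $1-\phi(x,y)\ge(x-y)^2/4$.*

*(iii) For distributions $p,q$ on a finite set and $[0,1]$-valued functions $x,y$,*

$$\sum_e\sqrt{p(e)q(e)}\;\phi\big(x(e),y(e)\big)\le\phi\Big(\sum_ep(e)x(e),\ \sum_eq(e)y(e)\Big).$$

**Proof.** Concavity follows from that of the geometric mean. Write $x=\sin^2a$ and $y=\sin^2b$ with $a,b\in[0,\pi/2]$. Then $\phi=\frac12(1+\cos(a-b))$, which gives the rest of (i). For (ii), note that $1-\phi\ge\frac14\sin^2(a-b)$ and $x-y=\sin(a-b)\sin(a+b)$. For (iii), apply Cauchy–Schwarz separately to each of the three terms of $\phi$. ∎

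## B Table of Notation

| Symbol | Meaning |
|---|---|
| $n$, $N$ | numbers of players and of candidate games |
| $\epsilon$, $\delta$, $\gamma$ | accuracy, failure probability, discount factor |
| $\sigma$, $\mathcal M$ | a game and a class of games |
| $\pi_i$, $\rho_i$ | policy of player $i$ and the strategy it is drawn from |
| $\sigma^\rho_i$ | environment induced for player $i$ |
| $\Delta^i_t$ | gap of player $i$ at time $t$ |
| $L^\epsilon$ | number of time-steps at which some player errs |
| $\xi$ | uniform mixture of a player's models |
| $S$, $W_k$ | surviving models and the test statistic of model $k$ |
| $U_S$, $v^*$, $v^\pi$ | optimistic, optimal and actual normalised values up to the next cut |
| $\eta$, $\ell(t)$ | rate of the bell and lookahead at time $t$ |
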